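# Short Proofs for the Learnability of Shuffle Ideals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shuffle ideal of a string $u$ is the set of strings from which $u$ can be obtained by deleting symbols. Angluin, Aspnes, Eisenstat and Kontorovich proved that these languages are efficiently and properly learnable under the uniform distribution, while under arbitrary distributions proper learning is NP-hard and improper learning is cryptographically hard. We give short, self-contained proofs of all three results. The learning theorem follows by deleting one symbol from a random example and computing one covariance, and it holds with a larger query tolerance than before. NP-hardness follows directly from vertex cover. Cryptographic hardness follows from one additive identity for embeddings into periodic strings. This last proof uses only two symbols, which answers those authors' question about alphabet size.

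**Keywords:** shuffle ideals, subsequences, PAC learning, statistical queries, threshold formulas

## 1. Introduction

Under standard cryptographic assumptions, finite automata cannot be learned efficiently from random examples (Kearns and Valiant, 1994). It is natural to ask how weak an automaton must be before this obstacle disappears. An automaton that merely waits for the symbols of a fixed string, one after another, is a good test case. Its language is a shuffle ideal, and Boolean combinations of such languages are the piecewise testable languages of Simon (1975).

Angluin, Aspnes, Eisenstat and Kontorovich (2013), cited below as AAEK, showed that the answer for shuffle ideals depends on the distribution. Uniform examples permit efficient proper learning, even from statistical queries. Arbitrary distributions make both proper and improper learning hard. Chen (2014) extended the positive result to i.i.d. and Markovian strings, and Mousawi et al. (2026) studied membership and contrastive queries.

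The hardness of finding a subsequence consistent with a sample has a longer history; see Jiang and Li (1993), Middendorf (1995), Fraser (1996) and Miyano et al. (2000). Reductions from vertex cover to subsequence problems go back to Maier (1978), and Middendorf works with binary strings having a prescribed number of zeros. Our NP-hardness proof combines these familiar devices. It is much shorter than that of AAEK, but we claim no priority for it over this older literature.

The cryptographic reduction of AAEK needs a new symbol for each level of a formula. They asked whether a constant alphabet suffices, and Attias et al. (2025) recall the binary case as a question left open. The closest subsequent result is that of Lohrey (2026), who encodes monotone maps by words and proves that the binary subsequence relation is $\mathrm{NC}^1$-hard. His theorem concerns a decision problem with both strings as input. A learning reduction must also make one string depend only on the formula and the other only on the assignment. His method may well adapt to this requirement; our construction meets it directly. Formulas have also been simulated by longest common subsequence problems (Abboud and Bringmann, 2018; Bhattacharya et al., 2024), where long runs are a standard substitute for delimiters (Bringmann and Künnemann, 2015).

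Section 3 proves the main learning theorem, with its exact and approximate statistical query versions (AAEK, Theorems 4–6). From AAEK we keep the plan of examining the symbol that follows an already learned prefix, and the observation that greedy matching is binomial. A bijection replaces their analysis of two coupled auxiliary matching processes, and a single algorithm serves for both exact and approximate learning. Section 4 proves their Theorem 7. Section 5 proves their Theorems 10 and 11 over the binary alphabet. There we keep their idea that a true subformula consumes one block and a false one consumes two, but we need no slack strings, duplicated subformulas or new symbols.

## 2. Preliminaries

Let $\Sigma$ be an alphabet of size $s\ge2$ containing $0$ and $1$, and let $\lambda$ be the empty string. We write $u\sqsubseteq x$ if $u$ is a subsequence of $x$. The *shuffle ideal* of $u$ is $\text{Ш}(u)=\{x\in\Sigma^*:u\sqsubseteq x\}$.

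If $v\sqsubseteq x$, the *span* of $v$ in $x$ is the shortest prefix of $x$ having $v$ as a subsequence. No embedding of $v$ ends earlier, so if $x=x'x''$ and $x'$ is this span, then

$$vw\sqsubseteq x\iff w\sqsubseteq x''. \tag{1}$$

Repeated use of (1) justifies the *greedy scan* for $u$, which reads $x$ from left to right and matches each successive symbol of $u$ at the first opportunity. The scan matches all of $u$ exactly when $u\sqsubseteq x$.

An example for a target $u$ is a pair $(x,y)$, where $x$ is drawn from a distribution, and $y=+1$ if $u\sqsubseteq x$ and $y=-1$ otherwise. The *error* of a hypothesis is the probability that it mislabels $x$. An efficient *PAC learner* uses independent examples to find, with probability at least $1-\delta$, an efficiently evaluable hypothesis of error at most $\varepsilon$. Its running time is polynomial in $1/\varepsilon$, $1/\delta$ and a bound on the sizes of the target and examples. It is *proper* if the hypothesis belongs to the class being learned.

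A *statistical query* (SQ) of tolerance $\tau$ specifies an efficiently computable function $\chi(x,y)$ and receives a number within $\tau$ of $\mathbf E\chi$. Like AAEK, we allow values in $[-1,1]$. Our queries take only the values $-1,0,1$, so each is a difference of two binary queries in the sense of Kearns (1998).

## 3. SQ Learning from Uniform Examples

In this section $x$ is uniform on $\Sigma^n$, where $n\ge1$, and the target $u$ has length $L\le n$. Let $p_k$ be the probability that $u$ is a subsequence of a uniform string of length $k$, and put

$$p=p_n,\qquad g=p_n-p_{n-1}\ge 0.$$

We show that the next symbol of the target stands out by exactly $g$, and that when $g$ is small, every string of length $L$ is a good hypothesis.

### 3.1 Detecting the Next Symbol

Given a string $v$, mark the position of $x$ just after the span of $v$ in $x_1\cdots x_{n-1}$. If there is no such span, mark position $n$. Let $\sigma_v$ be the marked symbol.

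**Lemma 1** *The symbol $\sigma_v$ is uniform on $\Sigma$. If $vb$ is a prefix of $u$, where $b\in\Sigma$, then for every $a\in\Sigma$,*

$$\Pr[y=+1,\ \sigma_v=a]=\frac{p_{n-1}}{s}+g\,\mathbb 1_{\{a=b\}}.$$

**Proof** Delete the marked symbol to obtain $z\in\Sigma^{n-1}$. We recover $x$ by inserting $\sigma_v$ just after the span of $v$ in $z$, or at the end if $v\not\sqsubseteq z$. Thus $x\mapsto(\sigma_v,z)$ is a bijection onto $\Sigma\times\Sigma^{n-1}$, and $\sigma_v$ and $z$ are independent and uniform.

If $\sigma_v\ne b$, the deletion preserves the label. Indeed, when the span exists, the greedy scan for $u$ is waiting for $b$ and skips the marked symbol. When it does not exist, neither $x$ nor $z$ contains $vb$. So the probability in question is $p_{n-1}/s$ for each $a\ne b$. The $s$ probabilities sum to $p_n$, which gives the value for $a=b$. ■

For distinct $a,c\in\Sigma$, define the query

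$$\chi_{v,a,c}(x,y)=y\left(\mathbb 1_{\{\sigma_v=a\}}-\mathbb 1_{\{\sigma_v=c\}}\right).$$

Since $\mathbf E[y\,\mathbb 1_{\{\sigma_v=a\}}]=2\Pr[y=+1,\sigma_v=a]-1/s$, whenever $vb$ is a prefix of $u$ we have

$$\mathbf E\chi_{v,a,c}=2g\left(\mathbb 1_{\{a=b\}}-\mathbb 1_{\{c=b\}}\right). \tag{2}$$

**The algorithm.** Start with $v=\lambda$. In each *round*, take any symbol as the candidate $a$ and go through the other $s-1$ symbols $c$. For each, ask $\chi_{v,a,c}$ and replace $a$ by $c$ if the answer is negative. At the end of the round, append the candidate to $v$.

### 3.2 Choosing the Tolerance

**Lemma 2** *The probability $p$ is the same for all targets of length $L$, and $p(1-p)\le ng$. Moreover, if $L\ge1$ then $g=P/s$, where*

$$P=\binom{n-1}{L-1}\left(\frac1s\right)^{L-1}\left(1-\frac1s\right)^{n-L}.$$

**Proof** Extend $u$ arbitrarily to length $n$ and scan $x$ greedily for the extended string. Let $B_i$ indicate that $x_i$ is matched. This has probability $1/s$ whatever the earlier symbols are, so the $B_i$ are i.i.d. Put $H=\sum_iB_i$. Then $I=\mathbb 1_{\{H\ge L\}}$ indicates that $u\sqsubseteq x$, which proves the first claim. Also $g=\Pr[B_1+\dots+B_{n-1}=L-1,\ B_n=1]$, which proves the last.

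For each $i$ we have $\mathbf E[I\mid B_i=0]=p_{n-1}$, so $\operatorname{Cov}(B_i,I)=-\operatorname{Cov}(1-B_i,I)=(1-1/s)g$. Summing over $i$ gives

$$ng\ \ge\ \operatorname{Cov}(H,I)\ =\ \mathbf E[(H-L)(I-p)]\ \ge\ p(1-p),$$

because $(H-L)(I-p)$ is nonnegative when $I=1$ and at least $p$ when $I=0$. ■

The inequality just proved is an instance of the standard bound of variance by total influence (see O'Donnell, 2014).

**Theorem 3** *With tolerance $\tau$, the first $L$ rounds use $L(s-1)$ queries and produce a string $v$ such that*

1. *$v=u$ if $\tau<2g$;*
2. *in every case, $\text{Ш}(v)$ has error at most $2n\tau$.*

**Proof** If $\tau<2g$, then by (2) the correct next symbol wins every comparison in which it takes part. Induction on the rounds gives $v=u$.

Suppose $\tau\ge2g$. Since $|v|=L$, both $\text{Ш}(u)$ and $\text{Ш}(v)$ have probability $p$, and both complements have probability $1-p$. The error is therefore at most

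$$2\min(p,1-p)\le4p(1-p)\le4ng\le2n\tau. \qquad ■$$

For known $L\ge1$, part 1 gives exact identification at any tolerance below $2P/s$. This includes the tolerance $2P/(3(s-1))$ in Theorem 4 of AAEK. Part 2 gives error at most $\varepsilon$ at tolerance $\varepsilon/(2n)$, which exceeds the tolerance $2\varepsilon/(9(s-1)n)$ in their Theorem 5.

### 3.3 Passing to PAC Learning

**Theorem 4** *Under the uniform distribution on $\Sigma^n$, the class $\{\text{Ш}(u):u\in\Sigma^{\le n}\}$ can be learned properly to error $\varepsilon$, without knowledge of $L$, from $ns+1$ statistical queries of tolerance $\varepsilon/(4n)$. It is efficiently properly PAC learnable from*

$$O\!\left(\frac{n^2}{\varepsilon^2}\left(n\log s+\log\frac1\delta\right)\right)$$

*examples.*

**Proof** Run $n$ rounds with $\tau=\varepsilon/(4n)$. Query the error of each of the $n+1$ prefixes of the resulting string, and output a prefix with the smallest answer. By Theorem 3, the prefix of length $L$ has error at most $\varepsilon/2$. The output thus has error at most $\varepsilon/2+2\tau\le\varepsilon$.

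Every query belongs to a fixed family of at most $s^{n+3}$ functions: the $\chi_{v,a,c}$ with $|v|<n$, and the error indicators of strings of length at most $n$. By the inequality of Hoeffding (1963), the average of any one of them over $M$ examples differs from its expectation by more than $\tau$ with probability at most $2e^{-M\tau^2/2}$. By a union bound, one sample of the stated size answers them all within tolerance with probability at least $1-\delta$. Each evaluation of a query takes one greedy scan. ■

Since the learner uses only statistical queries, the simulation of Kearns (1998) also makes it tolerant of random classification noise at any fixed rate below $1/2$.

## 4. Distribution-Free Proper Learning Is Hard Unless RP = NP

A string is *consistent* with a pair $(S,T)$ of sets of strings if it is a subsequence of every member of $S$ and of no member of $T$.

**Theorem 5** *Over every alphabet of size at least $2$, it is NP-complete to decide whether disjoint finite sets $S,T$ admit a consistent string. This remains true when $|S|=2$.*

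**Proof** If $S$ is empty, any sufficiently long string is consistent. Otherwise a consistent string is no longer than a member of $S$ and can be checked by greedy scans. So the problem is in NP.

We reduce from the NP-complete problem of deciding whether a graph on $\{1,\dots,n\}$ has a vertex cover of size at most $k$, where $1\le k\le n$ (Karp, 1972). For $b\in\{0,1,2\}^n$, put

$$w(b)=1^{b_1}0\,1^{b_2}0\cdots1^{b_n}0,\qquad C(b)=\{i:b_i=2\}.$$

For each edge $e$, let $c^e$ be the vector equal to $1$ at the endpoints of $e$ and $2$ elsewhere. Put $t=(1^{2n}0)^{n-1}1^{2n}$ and form the disjoint sets

$$S=\{(110)^n,\ (10)^{n+k}\},\qquad T=\{t\}\cup\{w(c^e):e\text{ is an edge}\}.$$

A subsequence of $(110)^n$ embeds in $t$ exactly when it has fewer than $n$ zeros. These two examples therefore leave precisely the candidates $w(b)$.

In a greedy scan of $1010\cdots$, the block $1^{b_i}0$ consumes two copies of $10$ if $b_i=2$, and one otherwise. Hence $w(b)\sqsubseteq(10)^{n+k}$ exactly when $|C(b)|\le k$.

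An embedding of $w(b)$ in $w(c^e)$ must use all $n$ zeros, so one exists exactly when $b\le c^e$ coordinatewise. Hence $w(b)\not\sqsubseteq w(c^e)$ exactly when $C(b)$ meets $e$.

Every vertex set has the form $C(b)$, so a consistent string exists if and only if the required cover does. ■

The usual argument (Pitt and Valiant, 1988) now applies. Run a polynomial time proper learner, for its allotted time, on the uniform distribution over the labeled set $S\cup T$, with $\varepsilon=1/(|S|+|T|+1)$ and $\delta=1/2$. Accept if its output is consistent. This accepts with probability at least $1/2$ when a consistent string exists, and never otherwise. Such a learner therefore implies RP = NP.

## 5. Cryptographic Hardness over Two Symbols

Following AAEK, let $T(n,m,d)$ be the class of threshold formulas on $n$ variables with fan-in $m\ge2$ and depth $d$. The formulas of depth $0$ are the $2n$ literals and the two constants. A formula of depth $d+1$ consists of formulas $f_1,\dots,f_m$ of depth $d$ and a threshold $k\in\{0,\dots,m+1\}$. Its value at an assignment $a$ is $1$ if $\sum_if_i(a)\ge k$, and $0$ otherwise.

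We compute this sum by counting copies of a string. For binary strings $q$ and $w$, with $w$ containing both symbols, let the *cost* $c_w(q)$ be the least $j$ such that $q\sqsubseteq w^j$. Call a binary string *framed* if its first and last symbols are $0$. The string $0$ itself is framed.

**Lemma 6** *Let $t$ be a binary string containing a zero, let $\#$ abbreviate $1^{|t|}$, and let $w=t\#$. For framed strings $q$ and $q'$,*

$$c_w(q\,\#\,q')=c_w(q)+c_w(q').$$

**Proof** Put $j=c_w(q)$ and scan $www\cdots$ greedily for $q\#q'$. The last symbol of $q$ is a zero, so it is matched in the $j$th copy of $t$. Fewer than $|t|$ symbols of that copy remain, and $|t|$ ones follow it. The matching of $\#$ therefore ends within the $j$th copy of $\#$. The rest of that copy is skipped, because $q'$ begins with a zero. Thus $q'$ is matched from the start of copy $j+1$ of $w$, and takes $c_w(q')$ further copies. ■

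We now encode each formula $f$ by a framed string $r(f)$, and each assignment $a$ by strings $t_d(a)$ of length

$$\ell_d=(3n+5)(4m)^d.$$

List the formulas of depth $0$ as $e_1,\dots,e_N$, where $N=2n+2$, and put

$$r(e_i)=0^i\,1\,0^{N+1-i},\qquad t_0(a)=0\,1^{e_1(a)}\,0\,1^{e_2(a)}\cdots0\,1^{e_N(a)}\,0\,1.$$

Exactly $n+1$ of the $e_i$ are true at $a$, so $|t_0(a)|=\ell_0$. For $f$ of depth $d+1$ with inputs $f_1,\dots,f_m$ and threshold $k$, write $\#=1^{\ell_d}$ and put

$$r(f)=r(f_1)\,\#\,r(f_2)\,\#\cdots\#\,r(f_m)\,(\#0)^k,\qquad t_{d+1}(a)=\bigl(t_d(a)\,\#\bigr)^{2m}.$$

The string $r(f)$ does not depend on $a$, and $t_d(a)$ does not depend on the choice of $f\in T(n,m,d)$.

**Lemma 7** *For every $f\in T(n,m,d)$ and every assignment $a$, we have $r(f)\sqsubseteq t_d(a)^2$. Furthermore, $r(f)\sqsubseteq t_d(a)$ if and only if $f(a)=1$.*

**Proof** We use induction on $d$. Both $0^i1$ and $0^{N+1-i}$ embed in $t_0(a)$, so $r(e_i)\sqsubseteq t_0(a)^2$. An embedding in a single copy must use all $N+1$ zeros. It exists exactly when a one lies between zeros $i$ and $i+1$, that is, when $e_i(a)=1$.

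Let $f$ have depth $d+1$, and put $w=t_d(a)\#$. A framed string embeds in $w$ exactly when it embeds in $t_d(a)$, and $t_d(a)^2\sqsubseteq w^2$. The induction hypothesis thus gives $c_w(r(f_i))=2-f_i(a)$. Since $c_w(0)=1$, repeated use of Lemma 6 yields

$$c_w(r(f))=2m+k-\sum_{i=1}^mf_i(a).$$

This is always at most $3m+1\le4m$, and it is at most $2m$ exactly when $f(a)=1$. As $t_{d+1}(a)=w^{2m}$, both claims follow. ■

**Theorem 8** *Suppose shuffle ideals over some fixed alphabet of size at least $2$ are PAC learnable in polynomial time, properly or not. Then $T(n,m,d)$ is PAC learnable in time polynomial in $n(4m)^d$, $1/\varepsilon$ and $1/\delta$. In particular, the following classes are PAC learnable in polynomial time:*

1. *$T(n,m(n),d)$, for every constant $d$ and polynomial $m(n)$;*
2. *$T(n,2,K\log n)$, for every constant $K$.*

**Proof** Replace each example $(a,y)$ for $f$ by $(t_d(a),y)$. By Lemma 7, the new examples are labeled by $\text{Ш}(r(f))$, and $|r(f)|\le2\ell_d$. Run the assumed learner with size bound $2\ell_d$ to obtain $h$, and return $a\mapsto h(t_d(a))$. The error of this hypothesis equals the error of $h$ on the transformed distribution. ■

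Parts 1 and 2 imply Theorems 10 and 11 of AAEK, since the hypothesis of either theorem supplies a polynomial time learner over a fixed alphabet.

The cryptographic interpretation rests on the same theorem that AAEK use. Kearns and Valiant (1994) proved that, for a certain constant depth, a polynomial time PAC learner for polynomial size threshold circuits yields probabilistic polynomial time algorithms for inverting RSA, factoring Blum integers and recognizing quadratic residues. Such circuits become formulas as in part 1 by duplicating shared gates, pushing negations to the leaves and padding. A polynomial time learner for binary shuffle ideals would therefore solve all three problems.

### 5.1 A Small Example

Let $n=1$ and $m=2$, and list the formulas of depth $0$ as $x_1,\bar x_1,0,1$. For the assignment $x_1=1$,

$$t_0(a)=01000101,\qquad r(x_1)=010000,\qquad r(\bar x_1)=001000.$$

With $w=t_0(a)1^8$, the two literals cost $1$ and $2$. The code of $x_1\vee\bar x_1$ has threshold $1$ and costs $1+2+1=4$, so it embeds in $t_1(a)=w^4$. The code of $x_1\wedge\bar x_1$ has threshold $2$ and costs $5$, so it does not.

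## 6. Discussion

All three results come from the greedy scan. On a uniform string, deleting a skipped symbol leaves a uniform string with the same label, and this singles out the next symbol of the target. On a periodic string, the scan adds the costs of successive blocks. One such sum measures a vertex cover, and nested sums evaluate a threshold formula.

Theorem 8 answers the first of the two questions in the discussion of AAEK, with the smallest possible alphabet. Their second question, whether learning shuffle ideals is as hard as learning all deterministic finite automata, is not settled here.
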